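# Short Proofs for Posterior Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior conformal prediction (PCP), due to Zhang and Candès, builds prediction intervals that are valid conditional on a randomized cluster membership of the test point. This article derives that guarantee from one identity: the miscoverage rate equals the expected weight lying above a weighted quantile. The identity gives the upper and lower bounds together, for both known and learned membership probabilities. It needs no conditional distribution given the unordered data and no ranking lemma. We also give short proofs of the other three theorems in the main text of their paper. An area computation in the plane replaces the moment calculations behind the finiteness theorem, and a leave-one-out comparison replaces the induction behind the multiplicative coverage bound. Both of their bounds on feature-conditional coverage become sharper.

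## 1 Introduction

Conformal prediction [Vovk et al., 2005] turns a fitted model into intervals that cover a new response at a prescribed rate. Because this rate is an average, it can hide large differences between subpopulations. A hospital that forecasts lengths of stay may cover 90% of its patients while missing most of those with rare complications. Posterior conformal prediction [Zhang and Candès, 2024], cited below as [ZC], responds by calibrating each interval on patients whose prediction errors are likely to resemble those of the new patient. This paper asks how little is needed to prove its guarantees.

### 1.1 When does a weighted interval miss?

We first fix notation. Let $Z_i=(X_i,Y_i)$, $i\in[n]$, be validation data and let $Z_{n+1}$ be the test point. For a fixed model $\hat\mu$, the scores are $R_i=|Y_i-\hat\mu(X_i)|$. Throughout, $\alpha\in(0,1)$.

For a finitely supported distribution $\nu$ on $[-\infty,\infty]$, the quantile $q=Q_{1-\alpha}(\nu)$ is the smallest point with mass at most $\alpha$ strictly above it. That is,
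$$
\nu(q,\infty]\le\alpha<\nu[q,\infty]. \tag{1}
$$
Consequently, for every real $r$,
$$
r>q\iff \nu[r,\infty]\le\alpha. \tag{2}
$$
Nonnegative weights $w_1,\dots,w_{n+1}$ with sum one define the interval
$$
\hat C_n=[\hat\mu(X_{n+1})\pm\hat q],\qquad 
\hat q=Q_{1-\alpha}\Big(\sum_{i=1}^n w_i\delta_{R_i}+w_{n+1}\delta_{+\infty}\Big). \tag{3}
$$
Applying (2) twice gives the usual descriptions of a miss:
$$
Y_{n+1}\notin\hat C_n
\iff\sum_{i=1}^{n+1}w_i\mathbf 1\{R_i\ge R_{n+1}\}\le\alpha
\iff R_{n+1}>Q_{1-\alpha}\Big(\sum_{i=1}^{n+1}w_i\delta_{R_i}\Big). \tag{4}
$$

### 1.2 Weighting by cluster membership

The weights of PCP are motivated by the mixture model
$$
R_i\mid X_i\sim\sum_{k=1}^K\pi_k(X_i)f_k, \tag{5}
$$
in which $f_1,\dots,f_K$ are cluster distributions and $\pi(x)$ is a probability vector. Given the data and a positive integer $m$, PCP draws $L\sim\mathrm{Multi}(m,\pi(X_{n+1}))$ and sets
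$$
\pi^\star=L/m,\qquad w_i\propto\prod_{k}\pi_k(X_i)^{L_k},\quad i\in[n+1], \tag{6}
$$
with $0^0=1$. In words, a patient's weight is proportional to the chance that this patient would have produced the observed draw. The main theorem of [ZC] says that these weights give coverage conditional on $\pi^\star$, whether or not (5) is true.

### 1.3 Preview of the proofs

Theorems 1–4 below carry the same numbers as in [ZC]. The table compares the arguments. Ours are given in full in Appendix A and do not rely on any of the cited results.

| Result | Proof in [ZC] | Proof here |
|---|---|---|
| Main theorem (Theorem 1) and its two-sided extension | Condition on the unordered data, apply Bayes' rule over permutations, invoke Harrison's lemma, then sort the scores for the lower bound | One identity, followed by (1) |
| Finiteness (Theorem 2) | Expand digamma functions, find all moments by induction, invert a characteristic function | Find the area of a convex set in the plane |
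| Additive bound (Theorem 3) | Expand over pairs of latent labels | Swap two scores |
| Multiplicative bound (Theorem 4) | Induct on $n$, using Bernoulli thinning, an inverse binomial lemma, a covariance inequality and Jensen's inequality | Leave out one score |

### 1.4 Related work

Validity proofs for weighted conformal methods proceed by conditioning or by averaging.

Conditioning proofs first identify the law of the test point given the unordered sample. This is the approach of Tibshirani et al. [2019], on which Hore and Barber [2025] build their randomly localized method, and it is the approach of [ZC]. Barber and Tibshirani [2025] give a general framework for such arguments. To apply it, one still has to verify the conditional law.

Averaging proofs exchange the test index with the other indices inside an expectation. The idea is classical for equal weights; see Barber and Tibshirani [2025, Section 2.1]. With weights, it underlies the importance sampling p-values of Harrison [2012], where it is paired with a deterministic ranking lemma. Gibbs et al. [2025, Theorem 2] pair it with the first-order conditions of a quantile regression. These two works are the closest to our proof of the main theorem, and we take the averaging step from them. We center the miscoverage indicator at the realized tail weight instead of at $\alpha$. The average is then exactly zero, so neither companion argument is needed. Relative to these works, our saving is small. Related change-of-measure treatments appear in Pournaderi [2026] and in Min et al. [2026, Theorem 4], who give two-sided bounds allowing ties.

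The larger savings are in Theorems 2 and 4. The key inequality for Theorem 4 is essentially Theorem 4.1 of Bhattacharyya and Barber [2024] with one observation per group. We reprove it and observe that it strengthens the bound in [ZC]. The proof of Theorem 2 is a form of Laplace's method in the softmax coordinates of MacKay [1998]. The exponential approximation it establishes was identified in [ZC], and is an instance of the chi-squared approximation to the posterior law of a likelihood ratio statistic [Bickel and Ghosh, 1990]. The proof of Theorem 3 is the swap argument of Barber et al. [2023], applied directly.

## 2 Guarantees of PCP

### 2.1 PCP with known $\pi$

We begin with the main theorem.

**Theorem 1.** *Let $Z_1,\dots,Z_{n+1}$ be exchangeable. The interval (3) with the weights (6) satisfies*
$$
\mathbb P\{Y_{n+1}\notin\hat C_n\mid\pi^\star\}\le\alpha .
$$
*In particular, $\mathbb P\{Y_{n+1}\notin\hat C_n\}\le\alpha$.*

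In the hospital example, coverage holds among the patients who receive any given value of $\pi^\star$. The data may be dependent, the scores may be tied, and the membership probabilities may vanish.

An infinite interval would meet this guarantee trivially. The next theorem computes the chance of a finite interval in a model with three clusters. We write $D(p\|u)=\sum_kp_k\log(p_k/u_k)$.

**Theorem 2.** *Suppose that $\pi(X_{n+1})\sim\mathrm{Dir}(\Lambda_1,\Lambda_2,\Lambda_3)$, independently of $X_1,\dots,X_n$. Put $\bar\Lambda=\sum_k\Lambda_k$, $p=\Lambda/\bar\Lambda$ and*
$$
s=\frac{\alpha}{1-\alpha}\sum_{i=1}^n e^{-mD(p\|\pi(X_i))}.
$$
*Whenever $mp$ is an integer vector, the interval of Theorem 1 satisfies*
$$
\mathbb P\{|\hat C_n|<\infty\mid X_1,\dots,X_n,\ \pi^\star=p\}=\min\{s,1\}^{(m+\bar\Lambda)/m}+O\Big(\frac1{m+\bar\Lambda}\Big),
$$
*where the implied constant depends only on $p$.*

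The integrality condition only says that the event $\{\pi^\star=p\}$ can occur, and the independence is implicit in the proof in [ZC]. The error term is uniform in $n$, $\alpha$ and the validation features.

### 2.2 PCP with learned $\pi$

In applications, an algorithm $\mathcal A$ estimates the map $\pi$, possibly with the wrong number of clusters. The algorithm may use independent randomness. We call it *symmetric* if reordering its input does not change the distribution of its output.

For each candidate response $y$, run $\mathcal A$ on $Z_1,\dots,Z_n,(X_{n+1},y)$. Use the resulting map $\hat\pi^y$ in place of $\pi$, both in the multinomial draw and in (6), to obtain weights $\hat w_i^y$. The prediction set is
$$
\hat C_n^{\mathrm{PCP}}=\Big\{y:\ \hat w^y_{n+1}+\sum_{i=1}^n\hat w_i^y\,\mathbf 1\{R_i\ge|y-\hat\mu(X_{n+1})|\}>\alpha\Big\}.
$$
Let $\hat\pi$, $\hat\pi^\star$ and $\hat w_i$ denote the quantities obtained at $y=Y_{n+1}$. The set misses exactly when the middle condition in (4) holds for the weights $\hat w_i$.

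**Proposition 1** ([ZC, Proposition 2])**.** *Let $Z_1,\dots,Z_{n+1}$ be exchangeable and let $\mathcal A$ be symmetric. Then*
$$
\mathbb P\{Y_{n+1}\notin\hat C_n^{\mathrm{PCP}}\mid\hat\pi^\star\}\le\alpha.
$$
*If the scores are almost surely distinct, then also*
$$
\mathbb P\{Y_{n+1}\notin\hat C_n^{\mathrm{PCP}}\mid\hat\pi^\star\}\ge\alpha-\mathbb E\Big[\max_{i\in[n+1]}\hat w_i\ \Big|\ \hat\pi^\star\Big].
$$

Theorem 1 is the case in which $\mathcal A$ always returns $\pi$.

We next turn to coverage conditional on the features. Here the model (5) is assumed to hold, with the scores independent given $X_1,\dots,X_{n+1}$, as in the proofs in [ZC]. The weights considered there are
$$
w_i\propto\exp\{-mD(\hat\pi(X_{n+1})\|\hat\pi(X_i))\}
$$
for a fixed map $\hat\pi$. They are functions of the features, and $w_{n+1}$ is the largest because $D\ge0$. Only these two properties matter.

**Theorem 3.** *Under this model, let the weights be functions of the features with $w_i\le w_{n+1}$ for all $i$. Then the interval (3) satisfies*
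$$
\mathbb P\{Y_{n+1}\notin\hat C_n\mid X_1,\dots,X_{n+1}\}\le\alpha+\sum_{i=1}^{n}w_i\,\|\pi(X_i)-\pi(X_{n+1})\|_1 .
$$

The statement in [ZC] has a factor of 2 in front of the sum. The bound is useful when each heavily weighted point resembles the test point. The next bound only asks that they resemble it on average.

**Theorem 4.** *Under the assumptions of Theorem 3, let $\bar\pi_k=\sum_{i=1}^nw_i\pi_k(X_i)$. Then*
$$
\mathbb P\{Y_{n+1}\notin\hat C_n\mid X_1,\dots,X_{n+1}\}\le\alpha\max_{k:\,\pi_k(X_{n+1})>0}\frac{\pi_k(X_{n+1})}{\bar\pi_k},
$$
*where a ratio with denominator zero is $+\infty$.*

The statement in [ZC] has a sum over $k$ in place of the maximum, and assumes that all membership probabilities are positive. When all points share one positive membership vector, the sum gives $K\alpha/(1-w_{n+1})$, whereas the maximum gives $\alpha/(1-w_{n+1})$.

## 3 Discussion

The coverage results above all reduce to the fact that at most an $\alpha$ fraction of the weight lies above a weighted quantile. We close with two extensions and one limitation.

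**Other randomizations.** The proof of the main theorem does not use the form of the multinomial distribution. It applies to any discrete draw generated from the test point, provided each point is weighted by its likelihood of producing that draw. Since the proof treats one value of the draw at a time, the level $\alpha$ may depend on it.

**Ties.** The lower bound in Proposition 1 remains true for tied scores if the largest weight is replaced by the total weight at the quantile. This follows from (8) below.

**Normalization.** The weights defining $\bar\pi_k$ sum to $1-w_{n+1}$, and Theorem 4 becomes false if they are rescaled to sum to one. Take $n=2$, equal weights and $\alpha=2/3$. Let $R_1\sim\mathrm{Unif}[0,1]$ and $R_2\sim\mathrm{Unif}[1,2]$, and let $R_3$ follow the equal mixture of these laws. Then $\hat q=R_1$ and the miscoverage rate is $3/4$, while the rescaled bound would be $2/3$.

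## References

R. F. Barber, E. J. Candès, A. Ramdas and R. J. Tibshirani. Conformal prediction beyond exchangeability. *Annals of Statistics*, 51(2):816–845, 2023.

R. F. Barber and R. J. Tibshirani. Unifying different theories of conformal prediction. arXiv:2504.02292, 2025.

A. Bhattacharyya and R. F. Barber. Group-weighted conformal prediction. arXiv:2401.17452, 2024.

P. J. Bickel and J. K. Ghosh. A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. *Annals of Statistics*, 18(3):1070–1090, 1990.

I. Gibbs, J. J. Cherian and E. J. Candès. Conformal prediction with conditional guarantees. *Journal of the Royal Statistical Society, Series B*, 2025. arXiv:2305.12616.

M. T. Harrison. Conservative hypothesis tests and confidence intervals using importance sampling. *Biometrika*, 99(1):57–69, 2012.

R. Hore and R. F. Barber. Conformal prediction with local weights: randomization enables robust guarantees. *Journal of the Royal Statistical Society, Series B*, 2025. arXiv:2310.07850.

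D. J. C. MacKay. Choice of basis for Laplace approximation. *Machine Learning*, 33:77–86, 1998.

Y. Min, L. Peng and C. Zou. A unified theory of conditional coverage in weighted conformal prediction. arXiv:2605.11602, 2026.

M. Pournaderi. Sketched calibration for conformal prediction under covariate shift. arXiv:2610.09208, 2026.

R. J. Tibshirani, R. F. Barber, E. J. Candès and A. Ramdas. Conformal prediction under covariate shift. *Advances in Neural Information Processing Systems*, 32, 2019.

V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[ZC] Y. Zhang and E. J. Candès. Posterior conformal prediction. arXiv:2409.19712, 2024.

## Appendix A Technical proofs

### A.1 Proof of Theorem 1 and Proposition 1

It suffices to prove the proposition. The law of $\hat\pi$ given the data does not depend on their order, so the pairs $(R_i,\hat\pi(X_i))$, $i\in[n+1]$, are exchangeable.

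Fix a value $l$ that the draw $L=m\hat\pi^\star$ takes with positive probability. Let $a_i$ be the probability that $\mathrm{Multi}(m,\hat\pi(X_i))$ assigns to $l$, and put
$$
\nu=\frac{\sum_{i=1}^{n+1}a_i\delta_{R_i}}{\sum_{i=1}^{n+1}a_i},\qquad q=Q_{1-\alpha}(\nu),\qquad\tau=\nu(q,\infty],
$$
with $\nu=\delta_0$ if all $a_i$ vanish. Both $q$ and $\tau$ are symmetric functions of the pairs. Given the pairs, the event $\{L=l\}$ has probability $a_{n+1}$. Therefore
$$
\begin{aligned}
\mathbb E\big[\mathbf 1\{L=l\}\,(\mathbf 1\{R_{n+1}>q\}-\tau)\big]
&=\mathbb E\big[a_{n+1}(\mathbf 1\{R_{n+1}>q\}-\tau)\big]\\
&=\frac1{n+1}\,\mathbb E\Big[\sum_{i=1}^{n+1}a_i(\mathbf 1\{R_i>q\}-\tau)\Big]=0.
\end{aligned}\tag{7}
$$
The second equality is exchangeability, and the third is the definition of $\tau$.

On $\{L=l\}$ the PCP weights are $\hat w_i=a_i/\sum_ja_j$, so by (4) a miss is the event $\{R_{n+1}>q\}$. Thus (7) and (1) give
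$$
\mathbb P\{Y_{n+1}\notin\hat C_n^{\mathrm{PCP}}\mid L=l\}=\mathbb E[\tau\mid L=l],\qquad \alpha-\nu\{q\}<\tau\le\alpha. \tag{8}
$$
This proves both bounds, since $\nu\{q\}\le\max_i\hat w_i$ on $\{L=l\}$ when the scores are distinct. ∎

### A.2 Proof of Theorem 2

Put $N=m+\bar\Lambda$, and condition on $X_1,\dots,X_n$ and $L=mp$. By conjugacy, $U=\pi(X_{n+1})$ has law $\mathrm{Dir}(\Lambda+mp)=\mathrm{Dir}(Np)$. The weights are $w_i\propto e^{-mD(p\|\pi(X_i))}$.

The interval is finite exactly when $w_{n+1}\le\alpha$, that is, when $e^{-mD(p\|U)}\le s$. If $s=0$, this event has probability zero, as claimed. Otherwise, the theorem is the case $t=-m^{-1}\log\min\{s,1\}$ of
$$
\mathbb P\{D(p\|U)\ge t\}=e^{-Nt}+O(1/N),\qquad\text{uniformly in }t\ge0. \tag{9}
$$
We now prove (9). All constants depend only on $p$.

**Coordinates.** Parametrize the open simplex by $\theta\in\mathbb R^2$ through $u_k=p_ke^{\theta_k}/\sum_jp_je^{\theta_j}$, with $\theta_3=0$. The Jacobian of $\theta\mapsto(u_1,u_2)$ is $u_1u_2u_3$. In these coordinates, the density of $U$ is therefore proportional to $\prod_ku_k^{Np_k}$, and hence to $e^{-Ng(\theta)}$, where
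$$
g(\theta)=D(p\|u)=\log\sum_kp_ke^{\theta_k}-\sum_kp_k\theta_k .
$$
The function $g$ is smooth, and both $g$ and $\nabla g$ vanish at $0$. Its Hessian $(u_j\mathbf 1\{j=k\}-u_ju_k)_{j,k\le2}$ is positive definite everywhere. In particular, $\{g\le1\}$ is compact and convex, and $g(\theta)$ is comparable to $|\theta|^2$ on it.

**Area.** Let $H(t)$ be the area of $\{g<t\}$. We claim that for some $c>0$,
$$
H(t)=ct+O(t^2)\qquad\text{for all }t\ge0. \tag{10}
$$
For a unit vector $v$, let $r=r_t(v)\ge0$ solve $g(rv)=t$. Then $H(t)=\frac12\int r_t(v)^2\,dv$, with the integral taken over the unit circle.

For $t\le1$ we have $r=O(\sqrt t)$, so Taylor's theorem gives, uniformly in $v$,
$$
t=A(v)r^2+B(v)r^3+O(t^2).
$$
Here $A$ is a positive definite quadratic form and $B$ is a cubic form. It follows that $r=\sqrt{t/A(v)}+O(t)$. Substituting this into the cubic term yields
$$
r^2=\frac{t}{A(v)}-\frac{B(v)}{A(v)^{5/2}}\,t^{3/2}+O(t^2).
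$$
The middle term is odd in $v$ and integrates to zero, which proves (10) for $t\le1$. For $t\ge1$, convexity gives $r_t(v)\le t\,r_1(v)$, so $H(t)$ and $ct$ are both $O(t^2)$.

**Integration.** Write $e^{-Ng}=\int_g^\infty Ne^{-Nx}\,dx$. By Fubini's theorem and (10),
$$
\int_{\{g\ge t\}}e^{-Ng}\,d\theta=\int_t^\infty Ne^{-Nx}\,[H(x)-H(t)]\,dx=\frac cN\,e^{-Nt}+O(N^{-2}).
$$
The error is uniform in $t$, because $H(x)-H(t)=c(x-t)+O(x^2)$ for $x\ge t$, and $\int_0^\infty Ne^{-Nx}x^2\,dx=2/N^2$. Dividing by the same expression at $t=0$ proves (9) for large $N$. For bounded $N$, (9) holds after enlarging the constant. ∎

### A.3 Proof of Theorem 3

Condition on the features. Let $\nu=\sum_{j=1}^{n+1}w_j\delta_{R_j}$ and $q=Q_{1-\alpha}(\nu)$. For $i\in[n]$, swap the scores $R_i$ and $R_{n+1}$ while keeping the weights in place. The miscoverage event in (4) becomes
$$
w_{n+1}+w_i\mathbf 1\{R_{n+1}\ge R_i\}+\sum_{j\in[n]\setminus\{i\}}w_j\mathbf 1\{R_j\ge R_i\}\le\alpha .
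$$
Since $w_i\le w_{n+1}$, the left side is at least $\nu[R_i,\infty]$. By (2), the swapped event therefore implies $R_i>q$.

The swap changes the laws of two independent coordinates. By (5), each changes by at most $\frac12\|\pi(X_i)-\pi(X_{n+1})\|_1$ in total variation. Hence
$$
\mathbb P\{Y_{n+1}\notin\hat C_n\}\le\mathbb P\{R_i>q\}+\|\pi(X_i)-\pi(X_{n+1})\|_1 .
$$
By (4), this also holds for $i=n+1$. Multiply by $w_i$, sum over $i\in[n+1]$, and use $\sum_iw_i\mathbf 1\{R_i>q\}\le\alpha$. ∎

### A.4 Proof of Theorem 4

Condition on the features. Let $e_k$ be the probability that an independent draw from $f_k$ exceeds the threshold $\hat q$ in (3). Since $R_{n+1}$ is independent of $\hat q$, the miscoverage rate is $\sum_k\pi_k(X_{n+1})e_k$. As $e_k\ge0$, it suffices to show that $\sum_k\bar\pi_ke_k\le\alpha$.

Let $q_-=Q_{1-\alpha}\big(\sum_{j=1}^nw_j\delta_{R_j}+w_{n+1}\delta_{-\infty}\big)$. For $i\in[n]$, let $R_i'$ be a copy of $R_i$ that is independent of all the scores. Then
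$$
\begin{aligned}
\mathbb P\{R_i'>\hat q\}
&=\mathbb P\Big\{w_{n+1}+\sum_{j\in[n]}w_j\mathbf 1\{R_j\ge R_i'\}\le\alpha\Big\}\\
&\le\mathbb P\Big\{w_i+\sum_{j\in[n]\setminus\{i\}}w_j\mathbf 1\{R_j\ge R_i'\}\le\alpha\Big\}
=\mathbb P\{R_i>q_-\}.
\end{aligned}
$$
The first equality is (2). The inequality drops the term $j=i$ and uses $w_i\le w_{n+1}$. The resulting event does not involve $R_i$, so we may replace $R_i'$ by $R_i$ and apply (2) again. Finally, (5) and (1) give
$$
\sum_k\bar\pi_ke_k=\sum_{i=1}^nw_i\,\mathbb P\{R_i'>\hat q\}\le\mathbb E\Big[\sum_{i=1}^nw_i\mathbf 1\{R_i>q_-\}\Big]\le\alpha .
$$
∎
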